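\documentclass[3p,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Critically loaded $k$-limited polling systems with many queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the steady-state behavior of cyclic $k$-limited polling systems as the number of queues grows and the load tends to one. We assume Poisson arrivals with comparable rates, bounded service limits, and general service times and total switch-over time of order one with bounded fourth moments. We also assume that a positive fraction of the queues is about as close to instability as the most critical queue. The distance to instability may vanish at any speed. The workload has an explicit asymptotic density and determines the cycle time. Given the workload and the server position, queues whose lengths stay of order one are asymptotically independent bulk-service queues. When a positive fraction of the queues saturates simultaneously and the others remain uniformly stable, the scaled lengths of typical critical queues converge to independent exponential variables multiplied by a common gamma variable. When the distribution of the queue parameters is thin near the critical edge, there is a condensation transition: all work above an explicit threshold is held by a vanishing fraction of the queues.
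\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a single server that cycles through a large number $N$ of queues and serves at most $k_i$ customers per visit to queue $i$. Limits of this kind are the usual way to share a channel or a machine among many users \cite{survey}, and their effect matters most in heavy traffic (HT).

Exhaustive and gated service have a branching structure \cite{resing}, which leads to gamma-distributed HT limits \cite{vdmei}. The $k$-limited discipline lacks this structure, and no general formula for its stationary distribution is known. Boon and Winands \cite{bw14,bw15} derived the HT limit for two queues when only one of them is critically loaded. That queue has an exponential limit, the other behaves as a vacation queue, and the two are independent. They propose these asymptotics as a basis for approximations at general load. They also point out that queues which saturate simultaneously behave in a fundamentally different way, and they leave that case open \cite[Section 4.3]{bw15}; see also \cite{bw22}. In a large system simultaneous saturation is the natural case, since it occurs as soon as the busiest users are of the same type.

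We give explicit answers to both questions for large systems, under Assumptions (A1)--(A3) below. A single function $w$, built from the mean lengths of classical bulk-service queues, gives the workload distribution. The formula is asymptotically exact along every sequence of such systems, whether the limits are rarely reached, reached in a positive fraction of the visits, or almost always reached (Theorem~\ref{thm:work}). It also gives the joint distribution of the queues whose lengths stay of order one (Theorem~\ref{thm:joint}). If a positive fraction of the queues saturates simultaneously while the others stay uniformly stable, the scaled lengths of typical critical queues are proportional to $\Gamma\cE_1,\Gamma\cE_2,\dots$, with one gamma variable $\Gamma$ and independent exponential variables $\cE_j$ (Theorem~\ref{thm:crit}). They are therefore neither exponential nor independent. The formula also reveals a condensation transition (Theorem~\ref{thm:cond}), analogous to the one in large closed Jackson networks \cite{malyshev}.

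The closest work on large polling systems is that of Meyfroyt, Boon, Borst and Boxma \cite{meyfroyt}, who identified bulk-service queues as the limits of the individual queues. Their systems are symmetric and have a total switch-over time proportional to $N$, so that the scaled cycle time becomes deterministic. Here the total switch-over time stays bounded, as in the continuous polling models for which Kroese \cite{kroese} obtained gamma limits. The queues then remain coupled through a random cycle time, and the main task is to find its law. Systems of many reflected Brownian motions interacting through their local times are studied in \cite{baker,atar}; in particular, Baker, Hambly and Jettkant \cite{baker} find a one-parameter family of exponential equilibria in the critical case. Kalimulina \cite{kalimulina} recently obtained a random mixture of equilibria for shortest-of-$d$ routing at load $1-1/N$.

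Our formula has the form suggested by the averaging principle of Coffman, Puhalskii and Reiman \cite{cpr}, but the proof works directly in steady state. We bound the queue lengths from below by those of independent queues, and then use the pseudo-conservation law \cite{boxma,everitt} to show that the bounds must be attained. We borrow three further ideas: the contraction property of monotone conservative maps \cite{crandall}, Rolski's use of Jensen's inequality for queues with fluctuating input \cite{rolski}, and the absorption of switch-over times into service times from \cite{bw15}.

\section{Model description}

The server visits $Q_1,\dots,Q_N$ in cyclic order and keeps moving when the system is empty. Each visit to $Q_i$ is preceded by a switch-over time $S_i$. The visit ends after $k_i$ services, or earlier if $Q_i$ empties. Arrivals at $Q_i$ are Poisson with rate $\lambda_i$, and customers are served in order of arrival, with service times $B_i$ of mean $b_i$. All these primitives are independent. We write $\rho_i=\lambda_ib_i$, $\rho=\sum_i\rho_i$, $S=\sum_iS_i$ and
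\[
s=\E[S],\qquad \sigma^2=\sum_i\lambda_i\E[B_i^2],\qquad \theta=\frac{\sigma^2}{2s}.
\]
The mean cycle time is $\ell=s/(1-\rho)$, and $m_i=\lambda_i\ell$ is the mean number of services per visit to $Q_i$. Let $\kappa_i=k_i/\lambda_i$ and $\kappa=\min_i\kappa_i$. The utilization of $Q_i$ is $u_i=\rho+s/\kappa_i$, and the system is stable if and only if all $u_i<1$ \cite{fricker}. We consider only stable systems, so $\ell<\kappa$. Put
\[
\delta=1-\max_iu_i,\qquad \varepsilon=\frac{\delta}{1-\rho}=1-\frac{\ell}{\kappa},\qquad g_i=\frac{1-u_i}{\delta}\ge1 .
\]
Then $m_i=k_i(1-\varepsilon g_i)$.

All parameters may depend on $N$, and limits are taken as $N\to\infty$. For some constant $K$ we assume the following.
\begin{itemize}
\item[(A1)] $k_i\le K$, $\ 1/K\le N\lambda_i\le K$, $\ b_i\ge1/K$ and $\E[B_i^4]\le K$ for all $i$.
\item[(A2)] $s\ge1/K$, $\ \E[S^4]\le K$ and $\rho\to1$.
\item[(A3)] For every $\eta>0$, $\ \liminf N^{-1}\#\{i:g_i\le1+\eta\}>0$.
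\end{itemize}
Thus $\ell\to\infty$, and $\kappa$ is of order $N$. The sequence $\varepsilon\in(0,1)$ is arbitrary. Some statements use the following stronger form of (A3).
\begin{itemize}
\item[(A4)] At least $N/K$ queues have $\kappa_i=\kappa$. These are called \emph{critical}. All others have $\kappa_i\ge(1+1/K)\kappa$.
\end{itemize}
Assumption (A4) holds if there are finitely many types of queues, each forming a positive fraction of the system, with fixed limits and fixed ratios of arrival rates.

We write $X_i$ for the length of $Q_i$ and $V$ for the total workload. Steady-state probabilities at an arbitrary time are denoted by $\Pb$. Under $\P$ the system is stationary from cycle to cycle, and a cycle starts at time $0$. The symbols $\cE,\cE_1,\cE_2,\dots$ denote independent exponential variables with mean one.

\section{Analysis}

\subsection{Bulk-service queues}

The bulk-service queue with capacity $k$ and inputs $A(n)$ is the recursion
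\begin{equation}\label{eq:lindley}
q(n)=\big(q(n-1)+A(n)-k\big)^+,\qquad v(n)=\min\{k,\,q(n-1)+A(n)\}.
\end{equation}
The number left behind, $q(n)$, and the number served, $v(n)$, are increasing in the inputs and in the initial state. Suppose that the inputs are independent Poisson variables with mean $a<k$, and let $\Pi$ be a unit Poisson process. The stationary law of $q$ and its mean are then given by \cite{asmussen}
\[
\xi_k(a)=\sup_{n\ge0}\big(\Pi(na)-nk\big),\qquad L_k(a)=\sum_{n\ge1}\frac1n\E\big(\Pi(na)-nk\big)^+ .
\]
The function $L_k$ is convex and increasing, and we set $L_k(k)=\infty$. Take second factorial moments in $q(n)+v(n)=q(n-1)+A(n)$ and use $q(n)v(n)=kq(n)$. This gives
\begin{equation}\label{eq:bulk}
(k-a)L_k(a)+\E\binom v2=\frac{a^2}2 .
\end{equation}
Since $\E v=a$ and $a^2\le\E v^2\le ka$, it follows that
\begin{equation}\label{eq:bulkbounds}
L_k(a)\le\frac{a^2}{2(k-a)},\qquad L_k(a)=\frac1{2(1-a/k)}+O(1).
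\end{equation}

Define
\begin{equation}\label{eq:w}
w(c)=\sum_{i=1}^Nb_i\Big(L_{k_i}(\lambda_ic)+\frac{\lambda_ic}2\Big),\qquad0\le c<\kappa .
\end{equation}
This is the mean work held by $N$ bulk-service queues that are each served once every $c$ time units. It is a convex increasing bijection onto $[0,\infty)$. Let $\gamma$ be its inverse, and let $V^*$ have the density
\begin{equation}\label{eq:p}
p(x)=\mathrm{const}\cdot\exp\Big\{\frac{2s}{\sigma^2}\int_1^x\Big(\frac1{\gamma(y)}-\frac1\ell\Big)\dd y\Big\},\qquad x>0 .
\end{equation}
This function is log-concave, and it is integrable because $\ell<\kappa$.

Place $Q_i$ at the position $y_i=\rho^{-1}\sum_{j\le i}\rho_j$ on a circle of length one. Let $\Xi$ be uniform on this circle and independent of $V^*$. Given $(V^*,\Xi)$, let $X_1^*,\dots,X_N^*$ be independent, with
\begin{equation}\label{eq:star}
X_i^*\overset d=\xi_{k_i}(a_i)+\mathrm{Poisson}\big(a_i\{\Xi-y_i\}\big),\qquad a_i=\lambda_i\gamma(V^*).
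\end{equation}
Here the two summands are independent, and $\{\cdot\}$ is the fractional part.

\subsection{Main results}

\begin{theorem}\label{thm:work}
Under (A1)--(A3),
\[
\sup_x\big|\Pb[V\le x]-\P[V^*\le x]\big|\to0\qquad\text{and}\qquad\frac{\Eb V}{\E V^*}\to1 .
\]
Moreover, the length of the cycle in progress, divided by $\gamma(V)$, tends to one in $\Pb$-probability.
\end{theorem}

Fix $r$. For distinct indices $i_1,\dots,i_r$, which may depend on $N$, let $d(i_1,\dots,i_r)$ be the supremum distance between the joint distribution functions of $(V,X_{i_1},\dots,X_{i_r})$ under $\Pb$ and of $(V^*,X^*_{i_1},\dots,X^*_{i_r})$.

\begin{theorem}\label{thm:joint}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] If the sequences $X^*_{i_1},\dots,X^*_{i_r}$ are tight, then $d(i_1,\dots,i_r)\to0$. They are tight if $\liminf\kappa_{i_j}/\kappa>1$ for each $j$. They are also tight, for any indices, if (A4) holds and $\liminf\varepsilon>0$.
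\item[(b)] Under (A4), the average of $d(i_1,\dots,i_r)$ over all $r$-tuples tends to zero, whatever the behavior of $\varepsilon$.
\end{itemize}
\end{theorem}

When the critical queues saturate, the limit takes a simple form.

\begin{theorem}\label{thm:crit}
Assume (A1), (A2), (A4) and $\varepsilon\to0$. Let $\beta$ be the sum of $\rho_i/k_i$ over the critical queues. Suppose that $\beta$, $s$ and $\sigma^2$ converge, and denote their limits by the same symbols. Let $\Gamma$ be independent of the $\cE_j$ and gamma distributed with unit scale and shape
\[
\alpha=1+\frac{\beta s}{\sigma^2}.
\]
There is a set of $o(N)$ queues such that, for distinct critical queues $i_1,\dots,i_r$ outside this set, under $\Pb$,
\begin{equation}\label{eq:main}
\big(\delta V,\ \varepsilon X_{i_1},\dots,\varepsilon X_{i_r}\big)\ \Rightarrow\ \frac{\sigma^2}2\,\Gamma\cdot\Big(1,\ \frac{\cE_1}{\beta s},\dots,\frac{\cE_r}{\beta s}\Big).
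\end{equation}
Any fixed number of non-critical queues is asymptotically independent of this vector, and has the law \eqref{eq:star} with $a_i=\lambda_i\kappa$.
\end{theorem}

\begin{theorem}\label{thm:cond}
Assume (A1) and (A2), and let $s$ and $\sigma^2$ converge. Suppose that the empirical distribution of $(N\lambda_i,k_i,b_i)$ converges to a law $\cD(\dd a,\dd k,\dd b)$. Let $\kappa_*$ be the minimum of $k/a$ on its support, and suppose that $\kappa/N\to\kappa_*$ and $\ell/N\to\ell_*\in(0,\kappa_*)$. Put
\[
w_*=\int b\Big(L_k(a\kappa_*)+\frac{a\kappa_*}2\Big)\dd\cD ,
\]
which is finite if and only if $\int(k/a-\kappa_*)^{-1}\dd\cD<\infty$. Then, as $N\to\infty$ and subsequently $n\to\infty$,
\[
\frac1N\sum_ib_iX_i1_{\{X_i>n\}}-\Big(\frac VN-w_*\Big)^+\to0\quad\text{in $\Pb$-probability}.
\]
If $w_*<\infty$, then $\Pb[V>Nw_*]$ has a limit in $(0,1)$, and conditionally on this event $\delta(V-Nw_*)\Rightarrow\sigma^2\cE/2$.
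\end{theorem}

In the proofs it suffices to find, within any subsequence, a further subsequence along which the claim holds. We pass to subsequences without further comment, so that bounded parameters converge and tight random elements converge in law. We also use an elementary fact about log-concave functions on $(0,\infty)$. If they converge pointwise to a positive integrable function, they eventually have a common exponentially decaying bound. After normalization they therefore converge in $L^1$, and their means converge.

\subsection{Exact relations}

Let $t_i(n)$ be the end of the visit to $Q_i$ in cycle $n\in\mathbb Z$. Put $T_n=t_N(n)$, with $T_0=0$, and let $C_i(n)=t_i(n)-t_i(n-1)$ and $C(n)=C_N(n)$. Let $v_i(n)$ and $q_i(n)$ be the numbers served and left behind at this visit. Either $v_i(n)=k_i$ or $q_i(n)=0$. Hence these variables satisfy \eqref{eq:lindley} exactly, with $A_i(n)$ the number of arrivals at $Q_i$ in $(t_i(n-1),t_i(n)]$.

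We generate these arrivals from a fresh unit Poisson process $\Pi_{i,n}$, started at $t_i(n-1)$ and run at speed $\lambda_i$. Thus
\[
A_i(n)=\Pi_{i,n}\big(\lambda_iC_i(n)\big).
\]
The processes $\Pi_{i,n}$ with $n\ge2$ are independent of each other and of $(V(0),C(1))$.

All stationary mean queue lengths are finite. To see this, fix $N$ and consider the function $\sum_ib_ix_i^2/\lambda_i+(\sum_ib_ix_i)^2/(1-\rho)$ of the queue lengths. Up to terms bounded in $x$, its mean change is $-2b_ix_i/\lambda_i$ during a service at $Q_i$, and $2\E[S_j]\sum_ib_ix_i/(1-\rho)$ during the switch-over $S_j$. Its drift over a cycle is therefore $-2\sum_ib_i(\kappa_i-\ell)x_i$ plus a bounded term, and Foster's criterion applies.

We shall use the work decomposition of Boxma and Groenendijk \cite{boxma}. It states that, under $\Pb$,
\begin{equation}\label{eq:decomp}
V\overset d=V_{M/G/1}+V_S
\end{equation}
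with independent summands. Here $V_{M/G/1}$ is the stationary workload of the $M/G/1$ queue with the same total input, and $V_S$ is the workload at an arbitrary time during a switch-over. Their pseudo-conservation law gives the mean as
\begin{equation}\label{eq:pcl}
\Eb V=\theta\ell+\sum_ib_i\E q_i+\frac\ell2\Big(\rho-\sum_i\rho_i^2\Big)+\frac{\rho\Var S}{2s}.
\end{equation}
Let $I_i$ be the intervisit time of $Q_i$, and define
\[
D_i=\Big(\frac{\kappa_i}\ell-1\Big)\E q_i+\frac1{m_i}\E\binom{v_i}2-\frac{m_i}2 .
\]
By \eqref{eq:bulk}, $D_i$ would vanish if the cycle time were constant. The first part of the next lemma is a form of the pseudo-conservation law for limited service \cite{everitt}.

\begin{lemma}\label{lem:D}
Under (A1),
\[
\sum_ib_iD_i=\theta\ell+\frac{\rho\Var S}{2s}+O(1)\qquad\text{and}\qquad D_i\ge\frac{\lambda_i\Var I_i}{2\ell}-\frac{\rho_im_i}2 .
\]
\end{lemma}

\begin{proof}
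The $j$th departure of a visit leaves behind $q_i+v_i-j$ customers, minus those who arrive during services $j+1,\dots,v_i$. Sum over $j$ and use $q_iv_i=k_iq_i$. Departures see time averages, so
\[
m_i\Eb X_i=k_i\E q_i+(1-\rho_i)\E\binom{v_i}2 .
\]
Hence $0\le D_i-(\Eb X_i-\E q_i-m_i/2)\le K\rho_i$. Since $\Eb V=\sum_ib_i\Eb X_i+O(1)$, the first claim follows from \eqref{eq:pcl}.

The mean length of $Q_i$ at the start of one of its services is $\Eb X_i+1-\rho_i$. Its time average over visits is therefore at least $\Eb X_i$, and its time average over intervisit times is at most $\Eb X_i$. An intervisit time does not depend on the arrivals at $Q_i$ during that time. Taking for $I_i$ the intervisit time that follows $q_i$, we get
\[
\Eb X_i\ge\frac{\E[q_iI_i]+\lambda_i\E[I_i^2]/2}{\E I_i},\qquad\E I_i=(1-\rho_i)\ell .
\]
It remains to show that $\operatorname{Cov}(q_i,I_i)\ge0$. Give every switch-over, and each of the $k_j$ service opportunities of every visit to every $Q_j$, its own duration and its own vector $\mathbf a$ of arrival counts. These can be generated as increasing functions of independent variables. An opportunity at $Q_j$ maps the state $x$ to $x-\mathbf e_j+\mathbf a$ if $x_j\ge1$. Otherwise it takes no time and leaves $x$ unchanged. This map is increasing in $(x,\mathbf a)$. In a system started empty, all queue lengths at visit ends and all visit and switch-over durations are thus increasing functions of independent variables. They are therefore associated \cite{esary}. Association passes to the stationary limit and implies nonnegative covariances.
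\end{proof}

Assume (A1)--(A3) for the rest of this section. Lemma~\ref{lem:D} gives $\sum_i\rho_i\Var I_i=O(\ell^2)$, so $\E C_i^2=O(\ell^2)$ for some $i$. Every $C_j(n)$ is at most $C_i(n-1)+C_i(n)+C_i(n+1)$. Using also $\kappa_i/\ell-1\ge\varepsilon g_i$ and $0\le\E X_i(0)-\E q_i\le m_i$, we obtain
\begin{equation}\label{eq:tight}
\E\max_jC_j(n)^2=O(\ell^2),\qquad\sum_ib_i\Big(\frac{\kappa_i}\ell-1\Big)\E q_i=O(\ell),\qquad\E V(0)=O(\ell/\varepsilon).
\end{equation}
Let $M$ be the centered input of work, a martingale with variance $\sigma^2$ per unit time. Let $\Sigma(t)$ be the time spent switching in $[0,t]$. Then
\begin{equation}\label{eq:V}
V(t)=V(0)+M(t)-(1-\rho)t+\Sigma(t).
\end{equation}
By Doob's inequality, the oscillation of $V$ over a fixed number of cycles has mean $O(\sqrt\ell)$. Finally, $V(T_n)-\sum_ib_iX_i(T_n)$ has mean zero and variance $O(\ell/\varepsilon)$, so it is negligible on the scale $\ell/\varepsilon$.

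\subsection{The speed of the server}

The cycle time may remain random in the limit. We show that it is nevertheless constant over any fixed number of cycles.

\begin{lemma}\label{lem:speed}
For every fixed $n\ge1$, in probability,
\[
\frac1\ell\max_i\big|t_i(n)-(n-1+y_i)C(1)\big|\to0\qquad\text{and}\qquad\frac1\ell\big(C(1)-\kappa\big)^+\to0 .
\]
\end{lemma}

\begin{proof}
We first show that, for every set $J$ of queues and every $c\ge0$,
\begin{equation}\label{eq:CT}
\E\Big(\sum_{i\in J}b_iv_i-\sum_{i\in J}\rho_i(c\wedge\kappa_i)\Big)^+\le\sum_{i\in J}\rho_i\E(C_i-c)^++O(\sqrt c).
\end{equation}
Since $b_iv_i\le\rho_i\kappa_i$, we may assume that $\kappa_i>c$ for all $i\in J$. For each such $i$, run two copies of \eqref{eq:lindley} for $n\ge2$. The first has inputs $\Pi_{i,n}(\lambda_ic)$, an independent stationary initial state $q_i^-(1)$, and outputs $v_i^-$. The second has inputs $\Pi_{i,n}(\lambda_i(C_i(n)\vee c))$, initial state $q_i(1)\vee q_i^-(1)$, and outputs $v_i^+$. By monotonicity $v_i^+\ge v_i\vee v_i^-$, and so
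\[
\Big(\sum_Jb_iv_i(n)-\sum_Jb_iv_i^-(n)\Big)^+\le\sum_Jb_i\big(v_i^+(n)-v_i^-(n)\big).
\]
The second copy cannot serve more than its initial content plus its input. By optional stopping, the long-run average of $\E v_i^+(n)$ is thus at most $\lambda_i\E(C_i\vee c)$. The variables $v_i^-(n)$ are independent over $i$, bounded by $K$, and have means $\lambda_ic$. Hence $\sum_Jb_iv_i^-(n)$ has variance $O(c)$. Taking expectations and averaging over $n$ proves \eqref{eq:CT}.

Let $\tau_N$ be the increasing step function with $\tau_N(0)=0$ that jumps to $t_i(n)/\ell$ at the point $n-1+y_i$. Then $\E\tau_N(y)\to y$, and $\tau_N(y)$ is bounded in $L^2$ by \eqref{eq:tight}. Its finite-dimensional distributions therefore converge to those of an increasing process $\tau$ with $\E\tau(y)=y$. The increments of $\tau$ are stationary under integer shifts.

The time needed to traverse a block $J$ of consecutive queues differs from $\sum_Jb_iv_i$ by $O(\sqrt\ell)$ in mean. Apply \eqref{eq:CT} to such a block, with $c\ell$ in place of $c$. For $0\le y<y'\le1$ this gives
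\[
\E\big(\tau(y')-\tau(y)-(y'-y)c\big)^+\le\int_y^{y'}\E\big(\tau(x+1)-\tau(x)-c\big)^+\dd x .
\]
Integration over $c\ge0$ yields
\[
\frac{\E(\tau(y')-\tau(y))^2}{y'-y}\le\int_y^{y'}\E\big(\tau(x+1)-\tau(x)\big)^2\dd x .
\]
Sum this over the dyadic partitions of $[0,1]$. The sums of squared increments divided by interval lengths increase under refinement, and their means stay bounded. So $\tau$ is almost surely absolutely continuous, and
\[
\E\int_0^1\dot\tau(y)^2\dd y\le\int_0^1\E\Big(\int_x^{x+1}\dot\tau(y)\,\dd y\Big)^2\dd x .
\]
By stationarity the left side equals $\int_0^1\E\int_x^{x+1}\dot\tau(y)^2\dd y\,\dd x$. Thus the Cauchy--Schwarz inequality on $[x,x+1]$ is an equality for almost every $x$. It follows that $\dot\tau$ is constant on $[0,2]$, and then everywhere. So $\tau(y)=y\tau(1)$, and monotonicity makes the convergence uniform. This is the first claim.

The second claim is trivial if $\kappa/\ell\to\infty$. Otherwise take $c>\lim\kappa/\ell$. By (A3), $c'=\lim\sum_i\rho_i\min\{c,\kappa_i/\ell\}$ is smaller than $c$. Applying \eqref{eq:CT} to all queues gives $\E(\tau(1)-c')^+\le\E(\tau(1)-c)^+$, which forces $\tau(1)\le c$.
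\end{proof}

\subsection{The workload when $\varepsilon$ stays away from zero}\label{sec:window}

In this case $\kappa/\ell\to\hat\kappa\in(1,\infty]$. By \eqref{eq:bulkbounds},
\[
0\le\frac{w(c\ell)}\ell-\frac{\rho c}2\le\frac{c^2}{2(\kappa/\ell-c)} .
\]
By convexity, $w(c\ell)/\ell$ therefore converges locally uniformly on $[0,\hat\kappa)$ to a function $\hat w(c)=c/2+f(c)$, with $f$ continuous and increasing. At $\hat\kappa$ we define $\hat w$ and $f$ by their left limits. Then $\gamma(x\ell)/\ell$ converges to $\hat\gamma(x)=\sup\{c<\hat\kappa:\hat w(c)\le x\}$.

Let $(\hat V,\hat C)$ be the limit of $(V(T_n),C(n))/\ell$ under $\P$. By \eqref{eq:tight} and Lemma~\ref{lem:speed}, $\E\hat V<\infty$, $\E\hat C=1$ and $\hat C\le\hat\kappa$.

\medskip\noindent\textbf{Step 1: work decomposition.} The scaled workload is asymptotically constant over a cycle. By the Palm inversion formula, its limit law under $\Pb$ is $\E[\hat C;\hat V\in\cdot\,]$. The switch-over times of a cycle are independent of the workload at its start, so $V_S/\ell\Rightarrow\hat V$. The Pollaczek--Khinchine formula gives $V_{M/G/1}/\ell\Rightarrow\theta\cE$. Hence \eqref{eq:decomp} yields, for all measurable $\phi\ge0$,
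\begin{equation}\label{eq:bias}
\E[\hat C\phi(\hat V)]=\E\,\phi(\hat V+\theta\cE),\qquad\text{and in particular}\qquad\E[(\hat C-1)\hat V]=\theta .
\end{equation}

\noindent\textbf{Step 2: lower bounds.} Let $R(n)=\ell^{-1}\sum_ib_iq_i(n)$. The difference $X_i(T_n)-q_i(n)$ is the number of arrivals at $Q_i$ in $(t_i(n),T_n]$. Weighted by $b_i$, these numbers add up to $\sum_i\rho_i(T_n-t_i(n))$ plus a martingale term of order $\sqrt\ell$. Since $\sum_i\rho_i(1-y_i)\to1/2$, Lemma~\ref{lem:speed} shows that $R(n)$ converges jointly to $\hat R=\hat V-\hat C/2$.

If $\hat\kappa=\infty$, then $f=0$, and $\E R(n)\to0$ by \eqref{eq:tight}. So $\hat C=2\hat V=\hat\gamma(\hat V)$, and we can go to Step 4. Otherwise $\ell$ is of order $N$ and all $m_i$ are of order one. Define
\[
H(n)=\frac1\ell\sum_ib_i\Big[\frac{\kappa_i-\kappa}\ell\,q_i(n)+\frac1{m_i}\binom{v_i(n)}2\Big].
\]
Lemma~\ref{lem:D} says that
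\begin{equation}\label{eq:HR}
\E H(n)+\Big(\frac\kappa\ell-1\Big)\E R(n)\to\theta+\frac12 .
\end{equation}
Let $\hat H$ be the joint limit of $H(n)$.

Fix $c<\hat\kappa$. Start \eqref{eq:lindley} empty and feed it with $\Pi_{i,j}(m_ic)$ for $2\le j\le n$. These auxiliary queues are independent, and their loads $m_ic/k_i$ are bounded away from one. Compute $R(n)$ and $H(n)$ from them, and let $N\to\infty$ and then $n\to\infty$. By the law of large numbers the results converge in probability to the limits of their stationary means. By \eqref{eq:bulk}, these limits are
\[
f(c)\qquad\text{and}\qquad\frac{c^2}2-(\hat\kappa-c)f(c).
\]
For $\eta>0$, Lemma~\ref{lem:speed} shows that the real queues dominate the auxiliary ones on the event $\{C(n)>(c+\eta)\ell\}$, apart from a set of vanishing probability. The law of $(C(n),R(n),H(n))$ does not depend on $n$. So the two expressions above are lower bounds for $\hat R$ and $\hat H$ on $\{\hat C>c\}$. Letting $c\uparrow\hat C$ through the rationals, we get
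\[
Z:=\hat R-f(\hat C)=\hat V-\hat w(\hat C)\ge0,\qquad\hat H\ge\frac{\hat C^2}2-(\hat\kappa-\hat C)f(\hat C).
\]
The first inequality also shows that $f(\hat C)<\infty$.

\medskip\noindent\textbf{Step 3: equality.} Apply Fatou's lemma to \eqref{eq:HR}, insert these bounds, and use $\E\hat C=1$:
\begin{align*}
\theta+\frac12\ \ge\ \E\big[\hat H+(\hat\kappa-1)\hat R\big]&\ge\E\Big[\frac{\hat C^2}2+(\hat C-1)f(\hat C)+(\hat\kappa-1)Z\Big]\\
&=\E[(\hat C-1)\hat V]+\frac12+\E[(\hat\kappa-\hat C)Z].
\end{align*}
By \eqref{eq:bias}, the last expectation must vanish. So $Z=0$ unless $\hat C=\hat\kappa$, which means that $\hat C=\hat\gamma(\hat V)$. No mass is lost in Fatou's lemma either, so $\E R(n)\to\E\hat R$.

\medskip\noindent\textbf{Step 4: the density.} Let $\pi$ be the law of $\hat V$, and let $\hat p$ be the density of $\hat V+\theta\cE$. Then $\pi=\hat p+\theta\hat p'$ in the sense of distributions, and \eqref{eq:bias} says that $\hat\gamma\pi=\hat p$. Hence
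\[
\theta\hat p'=(1/\hat\gamma-1)\hat p\quad\text{on }(0,\infty).
\]
By \eqref{eq:p} and log-concavity, the density of $V^*/\ell$ converges to $\hat p$, together with its mean. By \eqref{eq:pcl}, $\Eb V/\ell\to\theta+\E\hat R+1/2=\theta+\E\hat V$, which is the mean of $\hat p$. Together with $\hat C=\hat\gamma(\hat V)$, this proves Theorem~\ref{thm:work} in the present case.

\subsection{The workload when $\varepsilon\to0$}\label{sec:critical}

Now $\ell$ is of order $N$. Lemma~\ref{lem:speed} and $\E C(n)=\ell$ give $C(n)/\ell\to1$ in $L^1$. So $V$ has the same scaling limit under $\P$ and $\Pb$. What matters here is a correction of relative order $\varepsilon$ to the cycle time.

Put $h=\varepsilon/\ell=\delta/s$, and let $\hat V$ now denote the limit of $hV(0)$, with law $\pi$. Let $\mu_N$ be the measure that puts mass $b_i/(2\ell)$ at $(g_i,k_i)$ for each $i$, and let $\mu$ be its vague limit. We use the same symbols for their $g$-marginals. The total mass $|\mu|$ is finite, and it is positive by (A3). For $z>-1$, \eqref{eq:bulkbounds} gives
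\begin{equation}\label{eq:wcrit}
h\,w\big(\ell(1-\varepsilon z)\big)=\int\frac{\mu_N(\dd g)}{g+z-\varepsilon gz}+O(\varepsilon)\ \to\ \tilde w(z):=\int\frac{\mu(\dd g)}{g+z}.
\end{equation}
Let $\zeta(x)=\inf\{z>-1:\tilde w(z)\le x\}$ for $x>0$. Then $\gamma(x/h)=\ell(1-\varepsilon\zeta(x)+o(\varepsilon))$. So the logarithmic derivative of the density of $hV^*$ converges to $\zeta/\theta$, and we have to show that $\theta\pi'=\zeta\pi$ on $(0,\infty)$.

\medskip\noindent\textbf{Step 1: absorbing the switch-over times.} Fix $G>1$. Let $\cC=\{i:g_i\le G\}$ and $\omega=\sum_{\cC}b_ik_i$, which is of order $\ell$ by (A3). Define
\[
Y(n)=\frac1\omega\sum_{\cC}b_iX_i(T_n),\qquad U(n)=\frac1\omega\sum_{\cC}b_i\big(k_i-v_i(n)\big),\qquad\bar g=\frac1\omega\sum_{\cC}b_ik_ig_i .
\]
Then $0\le U(n)\le1$, $\E U(n)=\varepsilon\bar g$ and $1\le\bar g\le G$. Counting arrivals and services gives
\begin{equation}\label{eq:Y}
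Y(n)-Y(n-1)=(1-\varepsilon\bar g)\frac{C(n)}\ell-1+U(n)+M'(n),
\end{equation}
where the $M'(n)$ are martingale differences with variance $O(1/\ell)$. In the spirit of \cite{bw15}, we charge the switch-over times to the customers in $\cC$ and put $\Phi(n)=V(T_n)+sY(n)$. By \eqref{eq:V} and \eqref{eq:Y},
\begin{equation}\label{eq:Phi}
\Phi(n)-\Phi(n-1)=s\Big(U(n)-\varepsilon\bar g\frac{C(n)}\ell\Big)+M''(n).
\end{equation}
Here $M''(n)=M(T_n)-M(T_{n-1})+sM'(n)+S(n)-s$ is a martingale difference, and $S(n)$ is the total switch-over time of cycle $n$.

The increment \eqref{eq:Phi} differs from $M(T_n)-M(T_{n-1})$ by $O(1)$ in $L^2$. A cycle contains at most $KN$ services, so $\E C(n)^4=O(\ell^4)$. By the Burkholder--Rosenthal inequality, the third absolute moment of the increment is $O(\ell^{3/2})$. Let $\chi=\phi'$ be bounded with two bounded derivatives. Expand the identity $\E\phi(h\Phi(1))=\E\phi(h\Phi(0))$ to second order and divide by $hs\varepsilon$. The remainder is $O(\varepsilon\ell^{-1/2})$, and $h\Phi(0)-hV(0)\to0$ in mean. We obtain
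\begin{equation}\label{eq:bar}
\frac1\varepsilon\E\big[\chi(h\Phi(0))U(1)\big]\to\E\big[\bar g\chi(\hat V)-\theta\chi'(\hat V)\big].
\end{equation}
Hence the distribution $\nu=\bar g\pi+\theta\pi'$ on $\mathbb R$ is a nonnegative measure. In particular $\pi$ has a density. Write
\[
\theta\pi'=z\pi+\nu_0,
\]
with a function $z$ and a measure $\nu_0\ge0$ that is singular with respect to $\pi$. This decomposition does not depend on $G$. Since $z\ge-\bar g$ for every $G>1$, we have $z\ge-1$. From now on $z$ stands for $z(\hat V)$. Approximating $\chi(x)=x$ gives
\begin{equation}\label{eq:zV}
\E[z\hat V]+\int x\,\nu_0(\dd x)=-\theta .
\end{equation}

\noindent\textbf{Step 2: the mean speed of the server.} For rational $t\ge0$ let $n_t=\lfloor t/\varepsilon^2\rfloor$, and put
\[
\Theta_N(t)=\varepsilon\sum_{-n_t<n\le0}\Big(1-\frac{C(n)}\ell\Big),\qquad\cU_N(t)=\varepsilon\sum_{-n_t<n\le0}U(n).
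\]
By \eqref{eq:Phi} and Doob's inequality, the oscillation of $h\Phi$ over these $n_t$ cycles has mean $O(\ell^{-1/2})$. So the scaled workload equals $\hat V$ throughout this window in the limit. The variables $\cU_N(t)$ and $\varepsilon Y(-n_t)$ are bounded in $L^1$. Let $\cU(t)$ and $\hat Y(t)$ be their joint limits. Summing \eqref{eq:Y} shows that $\Theta_N(t)$ converges to
\begin{equation}\label{eq:Theta}
\Theta(t)=\cU(t)-\bar gt-\hat Y(0)+\hat Y(t).
\end{equation}
By stationarity, the law of $(\hat V,\hat Y(t))$ does not depend on $t$. For $\chi\ge0$, Fatou's lemma and \eqref{eq:bar} give $\E[\chi(\hat V)\cU(t)]\le t\int\chi\,\dd\nu$. The left side defines a measure that is absolutely continuous with respect to $\pi$, so $\E[\cU(t)\mid\hat V]\le(\bar g+z)t$. We conclude that
\begin{equation}\label{eq:drift}
\E[\Theta(t)\mid\hat V]\le zt .
\end{equation}

\noindent\textbf{Step 3: an upper bound.} Let $\Lambda_N$ be the random measure that puts mass $hb_iX_i(0)$ at $g_i$ for each $i$. By \eqref{eq:tight} and $\varepsilon g_i\le1$, we have $\E\int g\,\dd\Lambda_N=O(1)$. So $\Lambda_N$ converges jointly, in the weak topology, to a measure $\Lambda$ of total mass $\hat V$.

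Fix $G'>1$. Since $\E v_i^2\ge m_i^2$, we have $D_i\ge\varepsilon g_i\E q_i-1/2$. We use this for $g_i\le G'$. For the other queues Lemma~\ref{lem:D} gives $D_i\ge-O(1/N)$. The first part of Lemma~\ref{lem:D} now yields
\begin{equation}\label{eq:upper}
\limsup_N\E\int_{[1,G']}g\,\dd\Lambda_N\le\theta+|\mu|,\qquad\text{and hence}\qquad\E\int g\,\dd\Lambda\le\theta+|\mu| .
\end{equation}

\noindent\textbf{Step 4: a lower bound.} Let $F$ be a finite set of nonnegative rationals that contains $0$, and let $t_0=\max F$. For each $t\in F$, $X_i(0)$ is at least the number of arrivals at $Q_i$ in $(T_{-n_t},0]$, minus $k_in_t$. Since $\Theta_N$ is tight, the endpoints of this interval differ by $o(\ell/\varepsilon^2)$ in probability from those of
\[
T_{-n_{t_0}}+\ell\varepsilon^{-2}\,(t_0-t,\ t_0].
\]
Let $W_i(t)$ be $\varepsilon$ times the centered number of arrivals at $Q_i$ in the latter interval. The processes $W_i$ are independent of each other and of the past at time $T_{-n_{t_0}}$. Uniformly over $g_i\le G'$, the process $W_i$ is asymptotically distributed as $\sqrt{k_i}\,W$, with $W$ a standard Brownian motion. Using $m_i=k_i(1-\varepsilon g_i)$, we find
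\begin{equation}\label{eq:lowerone}
\varepsilon X_i(0)\ge\max_{t\in F}\big\{W_i(t)-k_i\big(g_it+\Theta_N(t)\big)\big\}-e_i .
\end{equation}
The mean modulus of continuity of $W_i$ over short intervals is uniformly small. So the errors $e_i\ge0$ tend to zero in probability, both individually and on average over $g_i\le G'$.

Let $\psi\ge0$ be continuous with compact support. Multiply \eqref{eq:lowerone} by $b_i\psi(g_i)/\ell$ and sum over $i$. If the values $\Theta_N(t)$, $t\in F$, are replaced by constants, the terms are independent and the law of large numbers applies. The sum is Lipschitz in these constants, uniformly in $N$. The convergence is therefore locally uniform, and we may substitute the tight random values $\Theta_N(t)$. This gives
\begin{equation}\label{eq:lower}
\int\psi\,\dd\Lambda\ge2\int\psi(g)\,\E_W\max_{t\in F}\big\{\sqrt k\,W(t)-k\big(gt+\Theta(t)\big)\big\}\,\mu(\dd g,\dd k),
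\end{equation}
where $W$ is independent of everything else and $\E_W$ integrates over $W$ only.

Now condition on $\hat V$. By Jensen's inequality and \eqref{eq:drift}, we may replace $\Theta(t)$ by $zt$. The supremum of $\sqrt k\,W(t)-k(g+z)t$ over $t\ge0$ is exponential with mean $1/(2(g+z))$, and it is infinite if $g+z=0$. Letting $F$ increase to the nonnegative rationals, we conclude that
\[
\Lambda_0(\dd g):=\E[\Lambda(\dd g)\mid\hat V]-\frac{\mu(\dd g)}{g+z}
\]
is almost surely a nonnegative measure.

\medskip\noindent\textbf{Step 5: equality.} By \eqref{eq:upper} and \eqref{eq:zV},
\[
0\le\E\int(g+z)\,\dd\Lambda_0=\E\int g\,\dd\Lambda+\E[z\hat V]-|\mu|\le-\int x\,\nu_0(\dd x)\le0 .
\]
So $\nu_0$ vanishes on $(0,\infty)$, and $\Lambda_0=0$ on the event $\{z>-1\}$. Taking total masses, we get $\hat V=\tilde w(z)$ if $z>-1$, and $\hat V\ge\tilde w(-1)$ if $z=-1$. In both cases $z=\zeta(\hat V)$. Hence $\theta\pi'=\zeta\pi$ on $(0,\infty)$. By log-concavity, $hV^*\Rightarrow\hat V$ and $h\E V^*\to\E\hat V$.

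The same chain of inequalities shows that $\E\int g\,\dd\Lambda=\theta+|\mu|$. By the first part of \eqref{eq:upper} and Fatou's lemma,
\[
\limsup_N\E\Lambda_N[1,\infty)\le\theta+|\mu|-\E\int_{[1,G')}(g-1)\,\dd\Lambda+O(1/G').
\]
The right side tends to $\E\hat V$ as $G'\to\infty$. Therefore
\begin{equation}\label{eq:means}
h\sum_ib_i\E X_i(0)\to\E\hat V,
\end{equation}
and $h\Eb V\to\E\hat V$ by \eqref{eq:pcl}. Finally, both $C(n)/\ell$ and $\gamma(V)/\ell$ tend to one. This completes the proof of Theorem~\ref{thm:work}.\qed

\subsection{The queue lengths}

\begin{proof}[Proof of Theorem~\ref{thm:joint}(a)]
Let $(\hat V,\hat C)$ be the limit of the scaled $V(0)$ and $C(1)/\ell$. It is given in Section~\ref{sec:window} or in Section~\ref{sec:critical}, with $\hat C=1$ in the second case. Consider one of the chosen queues, with $k_i=k$ and $m_i\to m$. Since $\xi_k(a)\to\infty$ as $a\uparrow k$, tightness of $X_i^*$ is equivalent to $m\hat C<k$ almost surely. This holds if $\liminf\kappa_i/\kappa>1$. It also holds under (A4) with $\liminf\varepsilon>0$. Indeed, either $\hat\kappa=\infty$ and $m=0$, or $\hat w(\hat\kappa)=\infty$ and so $\hat C<\hat\kappa$.

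Run a copy of \eqref{eq:lindley} with the true inputs $A_i(j)$, $j\ge2$, but started empty. By Lemma~\ref{lem:speed} these inputs converge, jointly for the chosen queues, to $\Pi_{i,j}(m\hat C)$. The Poisson processes are independent of each other and of $(\hat V,\hat C)$. Let $\bar v_n$ be the average number served by the copy in visits $2,\dots,n$. Let $\Omega_n$ be the event that the real queue serves $k$ customers in each of these visits. The real queue always serves at least as many as the copy, so
\[
m_i\ge\E\bar v_n+\E[k-\bar v_n;\ \Omega_n].
\]
As $N\to\infty$ and then $n\to\infty$, $\bar v_n$ converges to $m\hat C$. This limit has mean $m$ and is smaller than $k$. Hence $\P[\Omega_n]\to0$. Outside $\Omega_n$ the real queue is emptied at some visit, and from then on it coincides with the copy.

By the Palm inversion formula, $\Pb$ is obtained by choosing a uniform fraction $\Xi$ of cycle $n+1$ and weighting by $C(n+1)/\ell$. By Lemma~\ref{lem:speed}, the last visit to $Q_i$ then ended $\ell(\hat C\{\Xi-y_i\}+o(1))$ time units earlier. Letting $N\to\infty$ and then $n\to\infty$, we obtain the same joint limit as for $V^*$ and \eqref{eq:star}. The limiting workload has a continuous law and the other coordinates are integers. So the distribution functions converge uniformly.
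\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
We use Section~\ref{sec:critical} with $G=2$. For large $N$, $\cC$ is the set of critical queues, $\bar g=1$, and all other $g_i$ tend to infinity. So $\mu$ has mass $\beta/2$, carried by $g=1$, and
\[
a:=1+z=\frac\beta{2\hat V}.
\]
The equation $\theta\pi'=(\beta/(2x)-1)\pi$ shows that $\hat V$ is distributed as $\theta\Gamma$. Moreover $\Lambda$ is carried by $g=1$. Thus $\hat Y(t)$ is a fixed multiple of $\hat V$, and \eqref{eq:Theta} becomes $t+\Theta(t)=\cU(t)$.

We claim that $\cU(t)=at$. Extend $\cU$ to real $t$ by left limits, and put
\[
\mathcal S_k=\sup_{t\ge0}\big\{\sqrt k\,W(t)-k\,\cU(t)\big\}.
\]
Step 4 showed that $\E[\mathcal S_k\mid\hat V]\ge1/(2a)$. On the other hand, \eqref{eq:lower} gives $2\int\E[\mathcal S_k\mid\hat V]\,\dd\mu\le\hat V=2|\mu|/(2a)$. So $\E[\mathcal S_k\mid\hat V]=1/(2a)$ for every $k$ charged by $\mu$. Fix such a $k$. Let $M^*$ be the maximum of $\sqrt k\,W(t)-kat$, attained at $t^*$. Then
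\[
\mathcal S_k\ge\big(M^*-k(\cU(t^*)-at^*)\big)^+ .
\]
Given $\hat V$, the pair $(t^*,M^*)$ is independent of $\cU$, and $M^*$ has mean $1/(2a)$. By \eqref{eq:drift}, $\E[\cU(t^*)-at^*\mid\hat V]\le0$. Comparing means, we see that this conditional expectation is zero and that $k(\cU(t^*)-at^*)\le M^*$ almost surely. The location and the height of the maximum of a Brownian motion with negative drift have a strictly positive joint density on $(0,\infty)^2$. Hence $\cU(t)\le at$ for almost every $t$. The vanishing expectation then forces equality, and monotonicity extends it to all $t$.

Now take any sequence of critical indices $i$. In \eqref{eq:lowerone} we can replace $t+\Theta_N(t)$ by $at$. The slope $a$ is determined in the limit by the workload at time $T_{-n_{t_0}}$, so it is independent of the $W_i$. As $F$ increases, the lower bounds for distinct queues therefore converge, jointly and with their means, to $\cE_j/(2a)=\hat V\cE_j/\beta$. In particular, $\liminf\varepsilon\E X_i(0)\ge\E\hat V/\beta$ uniformly over the critical queues.

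By \eqref{eq:means} and $\ell^{-1}\sum_{\cC}b_i\to\beta$, the average of $\varepsilon\E X_i(0)$ over $\cC$ with weights $b_i$ tends to $\E\hat V/\beta$. So $\varepsilon\E X_i(0)\to\E\hat V/\beta$ uniformly outside a set of $o(N)$ queues. For the remaining queues, $\varepsilon X_i(0)$ and its lower bound have the same limiting mean, and hence the same limit. These scaled variables change negligibly within a cycle, so \eqref{eq:main} follows.

Finally, the previous proof shows that, with high probability, a non-critical queue is determined by the server position and by its processes $\Pi_{i,j}$ of the last few cycles. These are independent of the state before those cycles, and that state already determines the vector in \eqref{eq:main} up to a vanishing error. This gives the asymptotic independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}(b)]
If $\liminf\varepsilon>0$, part (a) applies to all tuples. Let $\varepsilon\to0$. For a critical queue, \eqref{eq:wcrit} gives $1-a_i/k_i\sim\varepsilon\beta/(2hV^*)$ in \eqref{eq:star}. Kingman's HT theorem \cite{asmussen} states that $(1-a/k)\xi_k(a)\Rightarrow\cE/2$ as $a\uparrow k$. So the starred variables also have the limit of Theorem~\ref{thm:crit}. Thus $d\to0$ uniformly over the tuples that avoid the $o(N)$ exceptional queues, and these are almost all tuples.
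\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
The hypotheses imply (A3) and $\liminf\varepsilon>0$. The criterion for $w_*<\infty$ follows from \eqref{eq:bulkbounds}. The limit of $\gamma(Nx)/N$ is smaller than $\kappa_*$ for $x<w_*$ and equal to $\kappa_*$ for $x\ge w_*$. Since $s/\ell-s/\kappa=\delta$, the last assertion follows from \eqref{eq:p} and Theorem~\ref{thm:work}.

If $w_*=\infty$, Theorem~\ref{thm:joint}(a) applies to all queues. Otherwise $\cD$ has no mass on $\{k/a=\kappa_*\}$, and it applies to all but an arbitrarily small fraction of them. Let $\chi\ge0$ be continuous with compact support. The quantity
\[
\Eb\Big[\chi\Big(\frac VN\Big)\Big(\frac1N\sum_ib_iX_i1_{\{X_i\le n\}}-\min\Big\{\frac VN,w_*\Big\}\Big)^2\Big]
\]
involves only bounded functions of $V$ and of pairs of queues. So it differs by $o(1)$ from its starred counterpart. By conditional independence and monotone convergence, the latter tends to zero as $N\to\infty$ and then $n\to\infty$. Since $(V-\sum_ib_iX_i)/N\to0$ in probability, the theorem follows.
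\end{proof}

\section{Discussion}

\subsection{Interpretation}

Formula \eqref{eq:p} has a simple heuristic reading. The workload changes slowly. While it is near $x$, the queues settle into the equilibrium that holds this amount of work, and that equilibrium has cycle time $\gamma(x)$. The server then loses a fraction $s/\gamma(x)$ of its time to switching. This suggests a diffusion with variance $\sigma^2$ and drift $s/\gamma(x)-(1-\rho)$, whose stationary density is $p$.

The shape of $w$ connects the known HT laws. If $\ell/N\to0$, the limits are rarely reached and $w(c)\approx c/2$. Then $p$ is approximately a gamma density with shape $1+s/\sigma^2$, as in continuous polling. If the cycle time is pinned at $\kappa$, as in the condensed phase, the drift is $-\delta$ and the density is exponential. In Theorem~\ref{thm:crit} the cycle time approaches $\kappa$, but its deficit is proportional to $1/x$. This deficit raises the shape parameter from $1$ to $\alpha$.

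Of the three properties listed in \cite[Section 4.1]{bw15}, two persist under simultaneous saturation in a large system. The stable queues behave as if the critical ones were saturated, and they are independent of the critical ones. The exponential law holds only conditionally on the workload.

\subsection{An isolated critical queue}

Assumption (A3) excludes a critical queue that stands alone, which is the case treated in \cite{bw15}. The two situations differ. For an isolated critical queue $Q_1$, absorbing the switch-over times multiplies the work per customer by $1+s/(k_1b_1)$, and this factor enters the exponential limit of \cite{bw15}. In Section~\ref{sec:critical} the same switch-over time is shared by a number of customers of order $N$, and the factor tends to one.

\section{Extensions}

If the total switch-over time grows, the cycle time becomes deterministic and (A3) is no longer needed. This is the regime considered in \cite{meyfroyt} for symmetric systems. Lemma~\ref{lem:D} gives a short proof for asymmetric ones.

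\begin{proposition}
Assume (A1), $s\to\infty$ and $\Var S=O(s)$. Then $C_i(n)/\ell\to1$ in $L^2$, uniformly in $i$. For any fixed number of queues with $\limsup m_i/k_i<1$, the numbers $q_i$ left behind are asymptotically independent and distributed as $\xi_{k_i}(m_i)$.
\end{proposition}

\begin{proof}
Now $\theta\to0$ and $\ell\to\infty$, so Lemma~\ref{lem:D} gives $\Var I_j=o(\ell^2)$ for some $j$. The visit and switch-over durations are associated, so every partial sum of the durations making up $I_j$ has variance at most $\Var I_j$. Each $C_i(n)$ consists of at most two such sums and one visit to $Q_j$. This proves the first claim. The second follows from the coupling in the proof of Theorem~\ref{thm:joint}(a), with $\hat C=1$.
\end{proof}

\section{Examples}

\noindent\textbf{Example 1.} For $1$-limited service, $L_1(a)=a^2/(2(1-a))$, so
\[
w(c)=\sum_i\frac{\rho_ic}{2(1-\lambda_ic)} .
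\]
If all arrival rates are equal, then $1/\gamma(x)=1/\kappa+\rho/(2x)$. In that case $V^*$ is gamma distributed with shape $1+\rho s/\sigma^2$ and rate $2\delta/\sigma^2$, for every value of $\varepsilon$.

\medskip\noindent\textbf{Example 2.} In the limit \eqref{eq:main}, a critical queue has squared coefficient of variation $1+2/\alpha$, and two critical queues have correlation $1/(\alpha+2)$. Take a symmetric system with exponential service times of mean one, $k_i=2$ and $s=4$. Then $\alpha=2$, so these values are $2$ and $1/4$. The tail is $\P[\Gamma\cE>x]=\E\,\mathrm e^{-x/\Gamma}$, whose logarithm is asymptotic to $-2\sqrt x$. The limit law is thus heavier-tailed than every exponential law.

\medskip\noindent\textbf{Example 3.} Let $k_i=b_i=1$. Suppose that the rates $N\lambda_i$ have the limiting density $\frac89(2-a)$ on $[\frac12,2]$, and that their maximum tends to $2$. Then $\kappa_*=\frac12$ and
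\[
w_*=\int_{1/2}^2\frac{a/2}{2-a}\cdot\frac89(2-a)\,\dd a=\frac56 .
\]
In the setting of Theorem~\ref{thm:cond}, the queues of bounded length hold at most about $5N/6$ units of work. Any excess sits in a vanishing fraction of very long queues. If the rates are instead uniformly distributed on an interval, then $w_*=\infty$ and there is no condensation.

\section{Conclusion}

Under (A1)--(A3), the HT workload of a large $k$-limited polling system is described by the single function $w$ in \eqref{eq:w}, however close the system is to instability. The same function gives the joint law of the queues of bounded length, the gamma-exponential law under simultaneous saturation, and the condensation threshold. Our results are asymptotic in the number of queues, require Poisson arrivals, and carry no rate of convergence. They do not give a formula for a fixed finite number of simultaneously critical queues.

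\end{document}
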